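# A Direct Proof of the Selective Likelihood Limit for Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several machines select predictors with the Lasso, likelihood inference in the merged model must account for the probability of their selections. The main theorem of Liu and Panigrahi (2023) says that a convex program approximates the logarithm of this probability on the moderate-deviation scale. Their proof couples the machines through a randomized representation. We give a short proof that treats one machine at a time. The upper bound follows from convexity and Chernoff's inequality, and the lower bound from one explicit change of measure. A sum-of-squares identity matches the resulting rate to the convex program and shows that the unspecified constant in the theorem is zero. We use no large deviation principle and no condition on remainder terms. We also isolate the stability hypothesis needed to condition on an exact value of the subgradient, and show that it cannot be dropped.

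## 1 Introduction

Regression data are often held at separate sites that can exchange only summaries. A natural way to build a sparse model is to run the Lasso at each site and merge the selected predictors. Inference that reuses the same observations must then correct for selection, which can be done by conditioning on its outcome (Fithian et al., 2014; Lee et al., 2016).

Liu and Panigrahi (2023), henceforth LP, develop this approach for generalized linear models (GLMs). The normalizing constant of their selective likelihood is the probability of the observed Lasso signs, given the subgradients of the inactive predictors. Their Theorem 4 justifies replacing its logarithm by the value of a convex program. Our numbering and comparisons refer to the January 2023 version of that paper.

In this paper, we prove that theorem directly. The machines hold independent samples, so the selection probability is a product. We show that each factor decays at a rate given by a squared distance in the Fisher metric, and that the convex program is, in the limit, the sum of these rates.

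One point of interpretation arises. The theorem conditions on an event that typically has probability zero. We read LP's stability hypothesis, their Assumption 5, as applying to this conditioning. Section 4 shows that the theorem fails without a hypothesis of this kind. If the subgradient is instead conditioned to lie in a box, however small, we need no stability hypothesis at all.

Section 2 sets up the problem and reviews earlier work. Section 3 states the theorem and the two lemmas behind it. Section 4 gives two examples, which the proof does not use, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem setup and background

### 2.1 Setup

For each $n$, we have i.i.d. observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]$. They are partitioned among machines $0,1,\dots,K$, with $p$ and $K$ fixed. Machine $k$ holds the $n_k$ observations indexed by $\mathcal C^{(k)}$, and $n_k/n\to\rho_k>0$. Each machine $k\in[K]$ minimizes $\ell^{(k)}(b)+\|\Lambda b\|_1$, where
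$$
\ell^{(k)}(b)=\frac{\sqrt n}{n_k}\sum_{i\in\mathcal C^{(k)}}\{A(x_i^\top b)-y_ix_i^\top b\}.
$$
The matrix $\Lambda$ is fixed, diagonal and positive, and may vary with $k$. The cumulant function $A$ is convex and twice continuously differentiable on an open interval containing $0$.

Fix selected sets $E^{(k)}\subseteq E\subseteq[p]$ and their signs $S^{(k)}$. For $F\subseteq[p]$, we regard $\mathbb R^F$ as a subspace of $\mathbb R^p$ by padding with zeros. Let $\mathcal O^{(k)}\subseteq\mathbb R^{E^{(k)}}$ be the open orthant with signs $S^{(k)}$, and let $\mathcal O_S=\prod_k\mathcal O^{(k)}$.

With the sets and signs held fixed, define $\widehat B^{(k)}\in\mathbb R^{E^{(k)}}$ and $\widehat Z^{(k)}$ by the stationarity equation
$$
-\nabla\ell^{(k)}(\widehat B^{(k)})=\Lambda\begin{pmatrix}S^{(k)}\\ \widehat Z^{(k)}\end{pmatrix},\tag{1}
$$
where the active coordinates are listed first. The active rows determine $\widehat B^{(k)}$, and the other rows then define $\widehat Z^{(k)}$. If there are several solutions, we take the one of least norm. Every event involving these variables includes the requirement that a solution exists.

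Stack the variables into $\widehat B$ and $\widehat Z$. They are Lasso solutions and subgradients with the given sets and signs exactly when $\widehat B\in\mathcal O_S$ and $\|\widehat Z\|_\infty\le1$.

### 2.2 Problem

Let $a_n\to\infty$ with $\epsilon=a_n/\sqrt n\to0$. The regression parameter is $\beta_{E,n}=\epsilon\beta$, for a fixed $\beta=\beta_E\in\mathbb R^E$. Let $\mathcal I$ be the limiting Fisher information, specified in Assumption 1 below.

The selection probability is
$$
\pi_n(Z)=\mathbb P\big[\sqrt n\widehat B\in\mathcal O_S\mid\widehat Z=Z\big],
$$
where $Z$ is the observed subgradient and $\pi_n(\cdot)$ is a version of the conditional probability. LP approximate $-a_n^{-2}\log\pi_n(Z)$ by
$$
\begin{aligned}
L_n=\inf_{b,B}\Big\{&\tfrac12\big(b-\Pi\beta-\tfrac{\kappa}{a_n}\big)^\top\Theta^{-1}\big(b-\Pi\beta-\tfrac{\kappa}{a_n}\big)\\
&+\tfrac12\big(B-\Psi b-\tfrac{\tau}{a_n}\big)^\top\Gamma^{-1}\big(B-\Psi b-\tfrac{\tau}{a_n}\big)+a_n^{-2}\operatorname{Barr}(a_nB)\Big\}.
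\end{aligned}\tag{2}
$$
The matrices are given, in blocks indexed by $j,k\in[K]$, by
$$
\begin{gathered}
\{\Gamma^{-1}\}_{j,k}=\Big(\rho_k1_{j=k}+\frac{\rho_j\rho_k}{\rho_0}\Big)\mathcal I_{E^{(j)},E^{(k)}},\qquad
\{\Gamma^{-1}\Psi\}_k=\frac{\rho_k}{\rho_0}\mathcal I_{E^{(k)},E},\\
\Theta^{-1}=\rho_0^{-1}\mathcal I_{E,E}-\Psi^\top\Gamma^{-1}\Psi,\qquad
\Theta^{-1}\Pi=\mathcal I_{E,E}.
\end{gathered}\tag{3}
$$
The vectors $\kappa$ and $\tau$ are linear in the observed subgradients, and we use only that they are bounded.

The barrier has the properties used in LP's proof. It is convex, it is finite exactly on $\mathcal O_S$, and $\operatorname{Barr}(tB)=o(t^2)$ as $t\to\infty$ for each $B\in\mathcal O_S$. Both $-\sum_j\log(S_jB_j)$ and $\sum_j\log\{1+1/(S_jB_j)\}$ qualify.

LP's Theorem 4 asserts that $a_n^{-2}\log\pi_n(Z)+L_n$ converges to a constant that does not depend on $\beta$.

### 2.3 Some background

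LP rewrite each local Lasso as a randomized Lasso on the full data, in the spirit of Tian and Taylor (2018). They linearize the $K$ dependent randomization vectors jointly with the aggregated estimator and a residual statistic. They then invoke a moderate deviation principle in dimension $p(K+1)$, and transfer it to $(\widehat B,\widehat Z)$ by the contraction principle. Finally, they condition the rate function and reduce it to (2) by a computation with Kronecker products.

Two hypotheses support this argument. Their Assumption 4 asks for an exponential moment of the linear terms and for superexponentially negligible remainders. Their Assumption 5 says that an $O_p(1)$ shift of the statistics, before scaling by $a_n$, changes the log-probability of a fixed convex set by $o(a_n^2)$.

### 2.4 Contributions and other related work

Our proof replaces these steps with one estimate for a single machine and one algebraic identity. It uses none of LP's results. It also dispenses with the remainder condition in their Assumption 4, and with their Assumptions 1–3 on missed predictors, the aggregated estimator and densities.

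Besides the inequalities of Chebyshev, Chernoff and Hoeffding, we use two textbook facts about arrays with i.i.d. rows. The weak law of large numbers holds if the summands are uniformly integrable. The central limit theorem holds if they are centered, their covariances converge, and their squared norms are uniformly integrable.

The barrier approximation comes from Panigrahi and Taylor (2018, 2023). Yuan et al. (2026) state its analogue for distributed quantile regression, using LP's randomized representation and the same two hypotheses. For the Gaussian Lasso with fixed design, the active and inactive constraints are independent (Lee et al., 2016; Schultheiss et al., 2021), which suggests that the limit should not involve $Z$. Van Zuijlen (2016) shows that a joint large deviation principle does not by itself give one conditional on a point.

The individual techniques are classical. Moderate deviations of M-estimators are studied by Jurečková et al. (1988), Arcones (2002), and Inglot and Kallenberg (2003). Lower bounds by change of measure go back to Cramér (1938), and linear perturbations of a density are standard in semiparametric theory (van der Vaart, 1998, Chapter 25). We localize minimizers by convexity, as in Hjort and Pollard (1993).

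## 3 Theory

Write $|u|$ for the Euclidean norm and $\|u\|=(u^\top\mathcal Iu)^{1/2}$ for the Fisher norm. Distances to sets are measured in the Fisher norm. Define the scores
$$
s_i(b)=x_i\{y_i-A'(x_i^\top b)\},\qquad e_i=s_i(\epsilon\beta).
$$

### 3.1 The limit of the selection probability

**Assumption 1 (Moments).** The variables $|x_1|^2$ are uniformly integrable over $n$, and $A''(0)\,\mathbb E[x_1x_1^\top]\to\mathcal I\succ0$. Moreover, for some $\lambda>0$,
$$
\mathbb E[e_1]=0,\qquad \operatorname{Var}[e_1]\to\mathcal I,\qquad \sup_n\mathbb E\big[e^{\lambda|e_1|}\big]<\infty.
$$

For predictors with a fixed law, the first sentence says only that the Fisher information at $0=\lim\beta_{E,n}$ is finite and invertible. The mean and variance of the score are those used throughout LP's analysis. The exponential moment is the first half of their Assumption 4, with its uniformity in $n$ made explicit. The responses need not follow the GLM exactly.

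**Assumption 2 (Stability under shifts).** For every sequence $z_n\to Z$, we have $\log\pi_n(z_n)-\log\pi_n(Z)=o(a_n^2)$.

This is what we take from LP's Assumption 5. The events $\{\widehat B\in\mathcal O_S,\ \widehat Z=z\}$ and $\{\widehat Z=z\}$ say that $a_n^{-1}(\sqrt n\widehat B,\ \widehat Z-z)$ lies in the fixed convex sets $\mathcal O_S\times\{0\}$ and $\prod_k\mathbb R^{E^{(k)}}\times\{0\}$. In LP's representation, this is a convex constraint on their statistics after an $O_p(1)$ shift, and replacing $Z$ by $z_n$ changes only the shift. Applying their assumption to both events and dividing gives Assumption 2. When the events are null, their probabilities are understood as densities, as in LP's definition of $\pi_n$.

The limiting rate is
$$
J=\frac12\sum_{k=1}^K\rho_k\Big\{\operatorname{dist}^2\big(\beta,\mathcal O^{(k)}\big)-\operatorname{dist}^2\big(\beta,\mathbb R^{E^{(k)}}\big)\Big\}.
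$$

**Theorem 1.** *Let $\beta\in\mathbb R^E$, and suppose that Assumption 1 holds.*

*(i) For every nonempty bounded open box $W$,*
$$
\lim_{n\to\infty}a_n^{-2}\log\mathbb P\big[\sqrt n\widehat B\in\mathcal O_S\mid\widehat Z\in W\big]=-J=-\lim_{n\to\infty}L_n.
$$

*(ii) If Assumption 2 also holds, then*
$$
\lim_{n\to\infty}\Big\{a_n^{-2}\log\mathbb P\big[\sqrt n\widehat B\in\mathcal O_S\mid\widehat Z=Z\big]+L_n\Big\}=0.
$$

Part (ii) is LP's Theorem 4, with its constant identified. The proof is in Appendix A.3. It gives the same limit for $\pi_n(z_n)$ along every sequence $z_n\to Z$. For that conclusion, Assumption 2 is clearly necessary as well.

### 3.2 Reduction to one machine

The first lemma contains the probabilistic work. It handles both the numerator and the denominator of the conditional probability.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $\mathcal V$ be either $\mathcal O^{(k)}$ or $\mathbb R^{E^{(k)}}$, and let $W$ be a nonempty bounded open set. Then*
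$$
\lim_{n\to\infty}a_n^{-2}\log\mathbb P\big[\widehat B^{(k)}\in\mathcal V,\ \widehat Z^{(k)}\in W\big]=-\frac{\rho_k}{2}\operatorname{dist}^2(\beta,\mathcal V).
$$

The proof is in Appendix A.1. The second lemma is deterministic.

**Lemma 3.** *We have $L_n\to J$. The same is true if (3) is computed from the proportions $n_k/n$ and any matrices $\mathcal I_n\to\mathcal I$.*

The proof is in Appendix A.2.

## 4 Conditioning on the subgradient

We first show that Assumption 2 cannot be removed from part (ii), even when $\{\widehat Z=Z\}$ has positive probability.

**Example 4.** Take $K=1$, $p=2$, $E=E^{(1)}=\{1\}$, $S=1$, $\Lambda=I_2$ and $A(\theta)=\theta^2/2$. Let $x_i$ equal $(1,0)$ or $(2,1)$ with equal probability, and let $y_i\mid x_i\sim\mathcal N(\epsilon\beta_1x_{i,1},1)$ with $\beta_1<0$. Assumption 1 holds with $\mathcal I_{1,1}=5/2$, so $J=5\rho_1\beta_1^2/4$.

Condition on the predictors of machine 1. If all of them equal $(1,0)$, then $\widehat Z=0$. If all equal $(2,1)$, then $\widehat Z=1/2$. Otherwise $\widehat Z$ is a nondegenerate normal variable. Thus $\{\widehat Z=0\}$ agrees almost surely with the first case, in which $\sqrt n\widehat B\sim\mathcal N(a_n\beta_1-1,\ n/n_1)$. Hence
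$$
a_n^{-2}\log\pi_n(0)+L_n\to\tfrac34\rho_1\beta_1^2,
$$
which depends on $\beta$.

LP's remainder condition does not exclude this example. Here their centered statistics are affine in sub-Gaussian score sums, with coefficients that lie within any fixed distance of their limits outside an event of probability $O(e^{-cn})$. Their Assumption 5 must therefore cover the conditioning itself.

In the other direction, Assumption 2 can be verified for Gaussian predictors. The next result applies to linear and logistic models whose signal is supported in every $E^{(k)}$. For $F=E^{(k)}$, put
$$
z_*^{(k)}=\Lambda_{-F}^{-1}\,\mathcal I_{-F,F}\,\mathcal I_{F,F}^{-1}\,\Lambda_FS^{(k)}.
$$

**Proposition 5.** *Suppose that Assumption 1 holds and that $x_1$ has a fixed centered normal law. For each $k$, suppose that $\emptyset\ne E^{(k)}\ne[p]$ and that $y_1$ is independent of $x_1$ given $x_{1,E^{(k)}}$. Then Assumption 2 holds, with $\pi_n$ the ratio of densities, whenever $Z^{(k)}\ne z_*^{(k)}$ for all $k$.*

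The proof is in Appendix B.

## 5 Conclusion

The convex program in LP's selective likelihood converges to a sum of squared distances, one for each local machine. Each term can be derived from that machine's stationarity equation alone. Since only a distance is needed, a lower bound on the curvature of the loss suffices for the upper bound. The lower bound takes place under a law for which the event is no longer rare. This is why neither half needs exponential control of Taylor remainders.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 2

Drop the index $k$, and write $m=n_k$, $F=E^{(k)}$ and $r=\operatorname{dist}(\beta,\mathcal V)$. Sums run over the observations of this machine. Note that $m\epsilon^2\sim\rho a_n^2$, and that
$$
-\nabla\ell(b)=\frac{\sqrt n}{m}\sum_is_i(b),\qquad
\nabla^2\ell(b)=\sqrt n\,H(b),\qquad
H(b)=\frac1m\sum_iA''(x_i^\top b)\,x_ix_i^\top .
$$

**Upper bound.** We may assume $r>0$. Fix $\delta\in(0,1/3)$, and take $n$ large.

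Choose $M$ so that $A''(0)\,\mathbb E[x_1x_1^\top;|x_1|\le M]\succeq(1-\delta/2)\mathcal I$. The terms of $H(b)$ are positive semidefinite, so we may discard those with $|x_i|>M$. In the remaining terms, $A''(x_i^\top b)\to A''(0)$ uniformly for $b=O(\epsilon)$. By Hoeffding's inequality, applied to each entry of the truncated Gram matrix,
$$
H(b)\succeq(1-\delta)\mathcal I\quad\text{whenever }\|b-\epsilon\beta\|\le\epsilon r,\tag{4}
$$
outside an event of probability $O(e^{-cn})$. That event is negligible because $a_n^2=o(n)$.

Suppose that (4) holds, $\widehat B\in\mathcal V$ and $\widehat Z\in W$. Since $\mathcal V$ is a cone, $\widehat B=\epsilon(\beta+tu)$ with $\|u\|=1$ and $t\ge r$. Therefore
$$
u^\top\{\nabla\ell(\widehat B)-\nabla\ell(\epsilon\beta)\}
=a_n\int_0^tu^\top H(\epsilon\beta+\epsilon t'u)\,u\;dt'\ \ge\ (1-\delta)ra_n.
$$
By (1), $\nabla\ell(\widehat B)$ is bounded by a constant, since $W$ is bounded. So the mean score $\bar e=m^{-1}\sum_ie_i$ satisfies $u^\top\bar e\ge(1-2\delta)r\epsilon$.

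Let $N$ be a finite $\delta$-net of the unit sphere in the Fisher norm. Then
$$
\max_{g\in N}g^\top\bar e\ \ge\ (1-\delta)\sup_{\|u\|=1}u^\top\bar e\ \ge\ r'\epsilon,\qquad r'=(1-3\delta)r.
$$
For each $g\in N$, Assumption 1 gives $\mathbb E\exp(r'\epsilon g^\top e_1)=1+\frac12r'^2\epsilon^2+o(\epsilon^2)$. By Chernoff's inequality,
$$
\mathbb P[g^\top\bar e\ge r'\epsilon]\le e^{-mr'^2\epsilon^2}\big(\mathbb E\,e^{r'\epsilon g^\top e_1}\big)^m
=\exp\big\{-\tfrac12\rho r'^2a_n^2+o(a_n^2)\big\}.
$$
Summing over $N$ and letting $\delta\downarrow0$ proves the upper bound.

**Lower bound.** Fix $v\in\mathcal V$ and put $h=v-\beta$. We change the law of one observation so that the score at $\epsilon v$ has mean exactly zero.

*Step 1: the new law.* Omit the index $i$, and let $R=|x|+|e|$. The variables $R^2$ are uniformly integrable, so $\mathbb P[\epsilon R>\eta]=o(\epsilon^2)$ for each fixed $\eta>0$. Hence there are $\eta_n\to0$ such that the event $T=\{\epsilon R\le\eta_n\}$ has $\mathbb P[T^c]=o(\epsilon^2)$. On $T$,
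$$
A''(x^\top b)=A''(0)+o(1),\quad\text{uniformly in }x\text{ and in }b=O(\epsilon).\tag{5}
$$
By the mean value theorem, the score $\psi=s(\epsilon v)$ satisfies
$$
\psi=e-\epsilon\{A''(0)+o(1)\}\,xx^\top h\quad\text{on }T.
$$
In particular, $|\psi-e|=o(1)|x|$ and $|\psi|\le2R$ on $T$. The Cauchy–Schwarz inequality gives $\mathbb E[e;T]=-\mathbb E[e;T^c]=o(\epsilon)$. Consequently,
$$
\mu:=\mathbb E[\psi;T]=-\epsilon\,\mathcal Ih+o(\epsilon),\qquad
\Sigma:=\mathbb E[\psi\psi^\top;T]\to\mathcal I.
$$
Put $\theta=-\Sigma^{-1}\mu=\epsilon h+o(\epsilon)$, and define
$$
\frac{d\mathbb Q}{d\mathbb P}=\frac{(1+\theta^\top\psi)\,1_T}{c_n},\qquad
c_n=\mathbb P[T]+\theta^\top\mu=1-\epsilon^2\|h\|^2+o(\epsilon^2).
$$
On $T$ we have $\theta^\top\psi=O(\eta_n)$, so the density is $1+o(1)$ uniformly there. Thus $\mathbb Q$ is a probability law, $|x|^2$ and $|\psi|^2$ are uniformly integrable under it, and
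$$
\mathbb E_{\mathbb Q}[\psi]=\frac{\mu+\Sigma\theta}{c_n}=0,\qquad
\mathbb E_{\mathbb Q}[\psi\psi^\top]\to\mathcal I,\qquad
A''(0)\,\mathbb E_{\mathbb Q}[xx^\top]\to\mathcal I.\tag{6}
$$

*Step 2: its cost.* On $T$, we have $\log(1+\theta^\top\psi)=\theta^\top\psi-\{\frac12+o(1)\}(\theta^\top\psi)^2$. By (6) and the expansion of $c_n$, the variable $\log(d\mathbb Q/d\mathbb P)$ has $\mathbb Q$-mean $\frac12\epsilon^2\|h\|^2+o(\epsilon^2)$ and $\mathbb Q$-variance $O(\epsilon^2)$.

Now draw the $m$ observations independently from $\mathbb Q$, and let $D_n$ be their total log-likelihood ratio. Chebyshev's inequality gives
$$
a_n^{-2}D_n\to\tfrac12\rho\|h\|^2\quad\text{in }\mathbb Q\text{-probability}.\tag{7}
$$

*Step 3: the event is not rare under $\mathbb Q$.* By (6) and the central limit theorem, $\xi=-\nabla\ell(\epsilon v)$ converges in law to $\mathcal N(0,\mathcal I/\rho)$. By (5), (6) and the weak law, $H(b)\to\mathcal I$ in probability, uniformly for $b=O(\epsilon)$. Since $n^{-1/2}=o(\epsilon)$, it follows that
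$$
-\nabla\ell(\epsilon v+w/\sqrt n)=\xi-\mathcal Iw+o_{\mathbb Q}(1),\quad\text{uniformly for bounded }w.\tag{8}
$$

Solutions of (1) correspond to critical points of the convex function
$$
f(w)=\sqrt n\,\ell(\epsilon v+w/\sqrt n)+w^\top\Lambda_FS,\qquad w\in\mathbb R^F.
$$
By (8), $w^\top\nabla f(w)=\|w\|^2-w^\top(\xi_F-\Lambda_FS)+o_{\mathbb Q}(1)$. On a sphere of large fixed radius, this is everywhere positive with probability as close to one as we wish. In that case $f$ has a critical point inside the sphere and, by convexity, none outside. So $\widehat B$ exists with probability tending to one, and
$$
\widehat w=\sqrt n(\widehat B-\epsilon v)=O_{\mathbb Q}(1).
$$
Hence $\widehat B/\epsilon\to v$ in probability. As $\mathcal V$ is an open cone in $\mathbb R^F$, we get $\mathbb Q[\widehat B\in\mathcal V]\to1$.

Next, substitute $\widehat w$ into (8) and use (1). Let $G=\mathcal I_{-F,F}\mathcal I_{F,F}^{-1}$. Subtracting $G$ times the active rows from the inactive rows eliminates $\widehat w$ and leaves
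$$
\Lambda_{-F}\widehat Z=G\Lambda_FS+\xi_{-F}-G\xi_F+o_{\mathbb Q}(1).
$$
Thus $\widehat Z$ has a nondegenerate normal limit, which gives positive mass to the open set $W$. (If $F=[p]$, there is no condition on $\widehat Z$.) The event $\mathcal A=\{\widehat B\in\mathcal V,\ \widehat Z\in W\}$ therefore satisfies $\liminf_n\mathbb Q[\mathcal A]>0$. Together with (7), this gives
$$
\mathbb P[\mathcal A]\ \ge\ \mathbb E_{\mathbb Q}\big[e^{-D_n};\mathcal A\big]\ \ge\ \exp\big\{-\tfrac12\rho\|v-\beta\|^2a_n^2+o(a_n^2)\big\}.
$$
Optimizing over $v\in\mathcal V$ proves the lower bound. ∎

### A.2 Proof of Lemma 3

Let $q_n(b,B)$ be the objective in (2), and let $q(b,B)$ be the same expression without $\kappa$, $\tau$ and the barrier. Put
$$
\bar B=\sum_{k=1}^K\rho_kB^{(k)},\qquad B^{(0)}=(b-\bar B)/\rho_0.
$$
For fixed $B$, the map $b\mapsto B^{(0)}$ is a bijection of $\mathbb R^E$, and $b=\sum_{k=0}^K\rho_kB^{(k)}$. Expanding $q$ with (3) gives
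$$
2q=\frac{\|b-\bar B\|^2}{\rho_0}+\sum_{k=1}^K\rho_k\|B^{(k)}\|^2-2b^\top\mathcal I\beta+c
=\sum_{k=0}^K\rho_k\|B^{(k)}-\beta\|^2+c',
$$
where $c$ and $c'$ do not depend on $(b,B)$. So the quadratic part of $q$ is positive definite.

By its definition, $q$ and its gradient vanish at $(\Pi\beta,\Psi\Pi\beta)$. Its minimum is therefore zero, which forces $c'=-\sum_{k=1}^K\rho_k\operatorname{dist}^2(\beta,\mathbb R^{E^{(k)}})$. Minimizing each square separately now gives
$$
\inf\{q(b,B):b\in\mathbb R^E,\ B\in\mathcal O_S\}=J.
$$

For fixed $b$ and $B\in\mathcal O_S$, we have $q_n\to q$, so $\limsup L_n\le J$. Conversely, the convex barrier is bounded below by an affine function. Hence, uniformly in $(b,B)$,
$$
q_n\ \ge\ q-o(1)\,(1+|b|^2+|B|^2)\ \ge\ q-o(1)\,(1+q).
$$
The second inequality uses positive definiteness. Since $q_n=\infty$ for $B\notin\mathcal O_S$, we get $\liminf L_n\ge J$. Both bounds remain valid if the matrices in $q_n$ merely converge to those in (3). ∎

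### A.3 Proof of Theorem 1

For (i), write $W=\prod_kW^{(k)}$. The machines are independent, so
$$
\mathbb P\big[\sqrt n\widehat B\in\mathcal O_S\mid\widehat Z\in W\big]
=\prod_{k=1}^K\frac{\mathbb P[\widehat B^{(k)}\in\mathcal O^{(k)},\ \widehat Z^{(k)}\in W^{(k)}]}{\mathbb P[\widehat B^{(k)}\in\mathbb R^{E^{(k)}},\ \widehat Z^{(k)}\in W^{(k)}]}.
$$
Apply Lemma 2 to each numerator and denominator, and then Lemma 3.

For (ii), a diagonal argument applied to (i) gives boxes $W_n$ shrinking to $Z$ such that
$$
P_n=\mathbb P\big[\sqrt n\widehat B\in\mathcal O_S\mid\widehat Z\in W_n\big]
\quad\text{satisfies}\quad a_n^{-2}\log P_n\to-J.
$$
The number $P_n$ is an average of $\pi_n$ over $W_n$. So there are $z_n,z_n'\in W_n$ with $\pi_n(z_n)\le P_n\le\pi_n(z_n')$. Assumption 2 gives $\log\pi_n(Z)=\log P_n+o(a_n^2)$, and Lemma 3 completes the proof. ∎

## Appendix B. Proof of Proposition 5

By independence, it suffices to treat one machine. We use the notation of Appendix A.1.

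Write $x_{i,-F}=Gx_{i,F}+\zeta_i$. The $\zeta_i$ are i.i.d. nondegenerate centered normal vectors, independent of the pairs $(x_{i,F},y_i)$. These pairs determine $\widehat B$ and the residuals $\widehat r_i=y_i-A'(x_i^\top\widehat B)$. The residuals do not all vanish, because $\Lambda_FS\ne0$. By (1),
$$
\widehat Z=z_*+\frac{\sqrt n}{m}\Lambda_{-F}^{-1}\sum_i\widehat r_i\zeta_i.
$$
Thus the measure $\mathbb P[\widehat B\in\mathcal V,\ \widehat Z\in dz]$ is a scale mixture of normal laws with center $z_*$ and a common shape. Its density $f_{n,\mathcal V}(z)$ is a nonincreasing function of $|z-z_*|_*$, for a norm $|\cdot|_*$ that does not depend on $n$.

Let $z_n\to Z\ne z_*$. Choose open balls $W'$ and $W''$ whose closures lie, in this norm, strictly closer to and strictly farther from $z_*$ than $Z$, respectively. For large $n$, the value $f_{n,\mathcal V}(z_n)$ lies between the averages of $f_{n,\mathcal V}$ over $W''$ and $W'$. Lemma 2 then gives
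$$
a_n^{-2}\log f_{n,\mathcal V}(z_n)\to-\tfrac12\rho\operatorname{dist}^2(\beta,\mathcal V).
$$
This limit is the same for every such sequence, including $z_n=Z$. Taking the ratio for the two choices of $\mathcal V$ proves Assumption 2. ∎

## References

Arcones, M. A. (2002). Moderate deviations for M-estimators. *Test* 11, 465–500.

Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles* 736, 5–23.

Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, University of Oslo.

Inglot, T. and Kallenberg, W. C. M. (2003). Moderate deviations of minimum contrast estimators under contamination. *Annals of Statistics* 31, 852–879.

Jurečková, J., Kallenberg, W. C. M., and Veraverbeke, N. (1988). Moderate and Cramér-type large deviation theorems for M-estimators. *Statistics and Probability Letters* 6, 191–199.

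Lee, J. D., Sun, D. L., Sun, Y., and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics* 44, 907–927.

Liu, S. and Panigrahi, S. (2023). Selective inference with distributed data. arXiv:2301.06162. Revised version in *Journal of Machine Learning Research* 26(12), 1–44, 2025.

Panigrahi, S. and Taylor, J. (2018). Scalable methods for Bayesian selective inference. *Electronic Journal of Statistics* 12. arXiv:1703.06176.

Panigrahi, S. and Taylor, J. (2023). Approximate selective inference via maximum likelihood. *Journal of the American Statistical Association* 118. arXiv:1902.07884.

Schultheiss, C., Renaux, C., and Bühlmann, P. (2021). Multicarving for high-dimensional post-selection inference. *Electronic Journal of Statistics* 15. arXiv:2006.04613.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics* 46, 679–710.

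van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Zuijlen, W. (2016). Large deviations of continuous regular conditional probabilities. arXiv:1605.05192.

Yuan, X., Teng, J., and Zhou, Y. (2026). Distributed selective inference for quantile regression. arXiv:2608.13311.
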